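\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{listings}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pool}{\operatorname{Pool}}
\title{Masked Attention Pooling Can Be Rounded Without Branches\\
Exactly When the Breakpoints Are Irrational}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over the reals, masked attention pooling is unchanged by padding or reordering
a bag. A floating-point kernel would inherit these identities bit for bit if
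it returned a fixed rounding of the exact weighted average. We determine which
roundings can be returned by a straight-line kernel built from addition,
subtraction, multiplication, and guarded division, with unbounded exponents.
Such kernels exist for all bag sizes if and only if every breakpoint of the
rounding is irrational. Every IEEE rounding mode fails on three rows with equal
logits. At fixed precision, almost every choice of breakpoints needs
$\Theta(n\log n)$ operations for $n$ rows, while exceptional irrational choices
are arbitrarily expensive. We also give an explicit kernel for padding and
permutation invariance alone. Its summation uses $24n^2+O(n)$ additions and
subtractions, contains no constants, and is the same program at every precision
$p\ge3$. Its result depends only on the exact sum and has error
$\frac12+O(2^{-p})$ units in the last place. The order of this excess is
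optimal for such programs.
\end{abstract}

\section{Introduction}

Attention pooling~\cite{ilse2018} replaces a bag of features by a weighted
average. Sadek and Yilmaz~\cite{sadek2026} proved in Lean that a masked version
is invariant to padding and permutation, and linked the proof to a JAX kernel.
Their proof interprets the kernel over $\R$, and the conclusion can fail after
rounding. If $u$ is the unit roundoff, pairwise summation sends $(1,u,u,0)$ to
$1$ and $(1,0,u,u)$ to $1+2u$. Moving one padded row changes the result.

Once its weights are formed, that kernel uses only basic arithmetic and a guard
against dividing by zero. We ask whether the same means can make the identities
exact. There are two natural requirements:
\begin{enumerate}
\item \textbf{Exact rounding.} The output is a fixed rounding of the exact
weighted average. Every identity between such averages then holds bit for bit.
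\item \textbf{Bitwise invariance.} Padding and permutation leave the output
unchanged.
\end{enumerate}
The first implies the second. The closest earlier result is negative. Kornerup,
Lef\`evre, Louvet, and Muller~\cite{kllm2012} showed that, with unbounded
exponents, round-to-nearest additions and subtractions cannot compute the
correctly rounded sum of three numbers. We show that the obstruction depends on
the \emph{breakpoints}, the numbers at which the desired rounding jumps. An
arbitrarily small displacement of them removes it. Our results are:
\begin{itemize}
\item Exact rounding is possible for all bag sizes if and only if the
breakpoints are irrational (Theorem~\ref{thm:char}). For plain sums the
condition is that none is a dyadic rational (Proposition~\ref{prop:sums}). This
extends the theorem of Kornerup et al.\ to multiplication and division and
supplies its converse.
\item The optimal number of operations is $\Theta(n\log n)$ for almost every
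rounding. No bound covers all roundings with irrational breakpoints
(Theorem~\ref{thm:cost}).
\item Bitwise invariance is achieved by one summation program that only adds
and subtracts and depends on neither the precision nor the exponent range
(Theorem~\ref{thm:add}).
\end{itemize}
The reason for the characterization is that a straight-line program can compare
magnitudes at any scale, but can read signs only over a bounded range of
scales. Averages of $n$ floats stay a positive distance from each irrational
number, so with irrational breakpoints a bounded range is enough.

\section{Background}

\paragraph{Floating-point arithmetic.}
Fix $p\ge3$ and put $u=2^{-p}$. The \emph{floats} are
$\F=\{m2^e: m,e\in\Z,\ |m|<2^p\}$. A nonzero float is \emph{even} or
\emph{odd} according to the parity of $m$ when $2^{p-1}\le|m|<2^p$. A
\emph{gap} is a closed interval between consecutive floats. One of its
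endpoints is even and the other is odd. A float is \emph{faithful} for
$S\in\R$ if it is the largest float $\le S$ or the smallest float $\ge S$.

The operations $\oplus,\ominus,\otimes,\oslash$ round to nearest with ties to
even. This rounding commutes with multiplication by $\pm2^j$. We use three
standard facts~\cite{handbook}. If $|b|<u|a|/2$, then $a\oplus b=a$
(\emph{absorption}). If $a/b\in[\frac12,2]$, then $a-b\in\F$ (Sterbenz's
lemma). The M{\o}ller--Knuth routine \texttt{two\_sum} returns $a\oplus b$ and
the exact error $a+b-(a\oplus b)\in\F$ in six additions and subtractions.

\paragraph{Expansions.}
An \emph{expansion} is a list of floats $e_1,\dots,e_m$ such that, whenever
$i<j$ and both entries are nonzero, $e_j$ is a multiple of a power of two
larger than $2|e_i|$. These are Shewchuk's nonadjacent expansions. The numbers
$|e_i|$ have disjoint sets of binary ones, and
\begin{equation}\label{eq:top}
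\textstyle\sum_{i<j}|e_i|<|e_j|/2\qquad\text{whenever }e_j\ne0 .
\end{equation}
The last nonzero entry is the \emph{top} entry. Given an expansion $e$ and a
float $q$, the following routine returns an expansion with sum
$q+\sum_ie_i$~\cite[Theorem~10]{shewchuk1997}.

\begin{lstlisting}
def grow(e, q):
    out = []
    for c in e:
        q, r = two_sum(q, c)
        out.append(r)
    return out + [q]
\end{lstlisting}

In particular, every sum of $m$ floats has an expansion of length $m$.

\paragraph{Sorting and multiplication.}
There are sorting networks on $n$ items with $O(n\log n)$
comparators~\cite{aks1983}. Two $n$-bit integers can be multiplied by a Boolean
circuit of size $O(n\log n)$~\cite{harvey2021}.

\section{Rounded attention pooling}\label{sec:def}

Output coordinates are computed separately, so we take scalar features.

\begin{definition}[Pooling]
A \emph{bag} consists of nonnegative masses $w\in\F^n$ and features
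$x\in\F^n$. Put $N=\sum_iw_ix_i$ and $Z=\sum_iw_i$, evaluated exactly. Then
$\Pool(w,x)=N/Z$ if $Z>0$, and $\Pool(w,x)=0$ otherwise.
\end{definition}

In the kernel of~\cite{sadek2026}, the mass of a valid row is the computed
exponential of its logit. A masked row has its mass and feature set to zero.

\begin{definition}[Program]
A \emph{program} is a fixed sequence of operations
$\oplus,\ominus,\otimes,\oslash$ applied to inputs, constants from $\F$, and
earlier results. A zero denominator is replaced by $1$, as
in~\cite{sadek2026}. The \emph{size} is the number of operations.
\end{definition}

\begin{definition}[Rounding]
A \emph{rounding} is a nondecreasing map $\rho:\R\to\F$ that fixes every float
and commutes with multiplication by $\pm2^j$. Each gap contains one
\emph{breakpoint}, possibly an endpoint, at which $\rho$ passes from the lower
endpoint to the upper one. We write $C_\rho(n)$ for the least size of a program
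that computes $\rho\circ\Pool$ on all bags of $n$ rows, or $\infty$ if there is
none.
\end{definition}

The breakpoints of the $2^{p-1}$ gaps in $[1,2]$ can be chosen freely and
determine the rest. ``Almost every rounding'' refers to Lebesgue measure on
these choices.

\section{Theorems}\label{sec:thms}

In this section, implied constants may depend on $p$. We begin with the
obstruction. For $t=\pm2^{-M}$ with $M\in\Z$, floats $c,c'$, and integers
$k,l$,
\begin{equation}\label{eq:mono}
\begin{gathered}
ct^k\oplus c't^k=(c\oplus c')t^k,\qquad
ct^k\otimes c't^l=(c\otimes c')t^{k+l},\\
ct^k\oslash c't^l=(c\oslash c')t^{k-l}\quad(c'\ne0),\qquad
ct^k\oslash0=ct^k .
\end{gathered}
\end{equation}
We treat subtraction as addition of the negative.

\begin{lemma}[Sign blindness]\label{lem:blind}
A one-input program $P$ of size $s$ satisfies $|P(2^{-M})|=|P(-2^{-M})|$ for
all but fewer than $(2p+3)2^s$ integers $M$.
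\end{lemma}

\begin{proof}
Process the operations in order. Call an interval $I\subseteq\Z$
\emph{regular} if each value computed so far equals a fixed monomial $ct^k$ for
all inputs $t=\pm2^{-M}$ with $M\in I$. Initially $\Z$ is regular.
By~\eqref{eq:mono}, regularity can be lost only when adding $ct^k$ and $c't^l$
with $cc'\ne0$ and $k\ne l$.

The ratio of their magnitudes is then monotone in $M$ and changes by a factor
of at least $2$ at each step. It lies in $[u/2,2/u]$ for at most $2p+3$ values
of $M$. Delete these values. What remains of $I$ forms at most two intervals,
on each of which one fixed operand absorbs the other, so both are regular. In
total we delete at most $(2p+3)(2^s-1)$ integers. At every other $M$ the output
is a monomial, whose magnitude does not depend on the sign of $t$.
\end{proof}

The constructions use the following operations, each of constant size.

\emph{Logic and tables.} The value $a\oslash a$ is $0$ if $a=0$ and $1$
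otherwise. This gives equality tests. Arithmetic on $\{0,1\}$ gives Boolean
gates and selection between two floats. Hence any function on a fixed finite
set of tuples of floats can be tabulated.

\emph{Leading bit.} Let
$\sigma(a)=\operatorname{sgn}(a)2^{\lfloor\log_2|a|\rfloor}$ and $\sigma(0)=0$.
Following Rump~\cite{rump2009}, put $q=(2^{p-1}+1)\otimes a$. Then
$\sigma(a)=q\ominus((1-u)\otimes q)$. Indeed, by scaling we may assume
$a\in[1,2)$. Then $q\in(2^{p-1},2^p]$, so $(1-u)q$ rounds to $q-1$.

\emph{Comparing exponents.} With $C=3\cdot2^{p-1}\sigma(b)$, we have
$|\sigma(a)|\le|\sigma(b)|$ if and only if $C\oplus\sigma(a)=C$. This is clear
for $b=0$. Otherwise $C$ is even and both gaps at $C$ have length
$2|\sigma(b)|$. A program can therefore sort $n$ records of bounded length by
exponent in size $O(n\log n)$.

\begin{lemma}[Leading digits of a sum]\label{lem:digits}
For $m\ge1$ and $K\ge3$ there is a program of size $O((m+K)\log(m+K))$ with the
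following behaviour on floats $a_1,\dots,a_m$ with sum $S$. If $S=0$, it
returns $\lambda=0$. Otherwise it returns a signed power of two $\lambda$ and
the $O(K+\log m)$ binary digits of a number $A$ such that
\[
\tfrac14\le S/\lambda\le4,\qquad |S/\lambda-A|\le2^{-K}.
\]
\end{lemma}

\begin{proof}
\emph{The scale.} Sort the inputs by decreasing exponent. Maintain an expansion
of length $L=\lceil\log_2m\rceil+p+6$, initially zero. Insert each input with
\texttt{grow}. Then delete a zero entry if there is one, and the smallest entry
otherwise. Each step costs $O(L)$. Let $\widehat S$ be the final sum. Let
$\lambda$ be $\sigma$ of the final top entry, or $0$ if there is none.
By~\eqref{eq:top}, either $\widehat S=\lambda=0$ or
$\widehat S/\lambda\in(\frac12,3)$.

If only zeros are deleted, then $\widehat S=S$. Otherwise, let the first
nonzero deletion follow the insertion of $a_i$, and put $T=a_1+\dots+a_i$.
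Inserting zero creates a zero entry, so $a_i\ne0$. At this moment there are
$L+1$ nonzero entries, all multiples of $2u\sigma(a_i)$. By~\eqref{eq:top},
\[
|T|\ge2^Lu|\sigma(a_i)|\ge64m|\sigma(a_i)| .
\]
The remaining inputs thus have total magnitude at most $|T|/32$. Each deletion
removes at most $2^{1-L}$ times the magnitude of the current sum. Inductively
that magnitude stays below $2|T|$, and the deletions total at most
$m2^{2-L}|T|\le|T|/128$. Hence $S\ne0$ and $|\widehat S-S|\le|S|/100$, which
gives the stated range for $S/\lambda$.

\emph{The digits.} Assume $S\ne0$ and put $b_i=a_i/\lambda$ and
$J=K+\lceil\log_2m\rceil$. The $b_i$ with $|b_i|\ge2^{p+2}$ are multiples of
$8$. Those with $|b_i|<2^{-J}$ have total magnitude below $2^{-K}$. Replace
both kinds by zero, and let $B$ be the new sum. Since $S/\lambda\in[\frac14,4]$
and $K\ge3$, we can take $A=B\bmod8$.

Adjoin a marker $2^j$ for each $j$ with $-J\le j\le p+1$. Sort everything by
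increasing exponent, placing each marker after the inputs of its exponent. Scan
the list with a float $\tau$, initially $2^{-J}$, and a two's complement
register of $O(p+\log m)$ bits, initially zero. At an input, $b_i/(2u\tau)$ is
an integer of magnitude below $2^p$. Convert it to bits by a table and add it
to the register. At a marker, emit the last bit of the register, halve the
register rounding down, and double $\tau$. Each step computes both alternatives
and selects one.

The marker $2^j$ emits the digit of weight $2^{j+1-p}$ in $B\bmod8$, and these
are all of its digits. Replaying the swaps of the sorting network in reverse
brings each digit to a fixed position. The sorts and the scan meet the size
bound.
\end{proof}

Let $Q_n$ be the set of ratios $S/S'$, where $S$ and $S'\ne0$ are sums of $2n$
floats. It contains $1$ and is invariant under multiplication by $\pm2^j$.

\begin{lemma}[Separation]\label{lem:sep}
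Every irrational $\beta\in[1,2]$ has positive distance from each $Q_n$. For
almost every $\beta$, this distance is at least $2^{-8(p+4)n}$ for all large
$n$.
\end{lemma}

\begin{proof}
Since $1,2\in Q_n$, only $Q_n\cap[1,2]$ matters. Let $E\subset(\frac12,3)$ be
the set of sums of expansions of length $2n$ with top entry in $[1,2)$. Every
point of $Q_n\cap[1,2]$ has the form $2^jy/y'$ with $y,y'\in E$ and $|j|\le4$.

The set $\F\cap[-2,2]$ is compact, because its only limit point is $0$. Its
$2n$-fold sumset is compact too, and contains $E$. So the closure
$\overline E$ consists of dyadic rationals, and $Q_n\cap[1,2]$ lies in a
compact set of rationals. This proves the first claim.

Deleting the entries of magnitude below $2^{-K}$ changes a point of $E$ by less
than $2^{-K}$. The remaining entries have distinct exponents in $[-K,0]$, so
the number of possible results is at most
\[
\sum_{j\le2n}\binom{K+1}{j}2^{pj}
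\le2^{2(p+3)n}\Bigl(\frac98\Bigr)^{K+1}
\le2^{2(p+3)n+(K+1)/4}.
\]
Counting pairs $(y,y')$, the $2^{-K}$-neighbourhood of $Q_n\cap[1,2]$ has
measure $O(2^{4(p+3)n-K/2})$. For $K=8(p+4)n$ this is $O(2^{-4n})$, and the
Borel--Cantelli lemma gives the second claim.
\end{proof}

\begin{theorem}[Characterization]\label{thm:char}
$C_\rho(n)$ is finite for every $n$ if and only if every breakpoint of $\rho$
is irrational.
\end{theorem}

\begin{proof}
Suppose that $\beta=a/b\in[1,2]$ is a breakpoint, with $a,b$ positive integers.
Take $n=b2^j$ with $j$ large. Then $n\beta=a2^j$ is a sum of $n-1$ floats. Use
these as fixed features, let the last feature be $t$, and give every row mass
$1$. The pooled value is $\beta+t/n$. For $0<t\le1$,
\begin{equation}\label{eq:jump}
0<\rho(\beta-t/n)<\rho(\beta+t/n).
\end{equation}
A program for $n$ rows would therefore contradict Lemma~\ref{lem:blind}.

Conversely, suppose that the breakpoints are irrational. Let $\delta_n>0$ be
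the distance from those in $[1,2]$ to $Q_n$. Each product $w_ix_i$ has at most
$2p$ significant bits. We split it into two floats by applying a table to
$w_i\oslash\sigma(w_i)$ and $x_i\oslash\sigma(x_i)$ and rescaling. Apply
Lemma~\ref{lem:digits} to $N$ and to $Z$, obtaining $(\lambda,A)$ and
$(\lambda',A')$.

If $N\ne0$, then $y=(N/\lambda)/(Z/\lambda')$ lies in
$Q_n\cap[\frac1{16},16]$. This interval contains $O(1)$ gaps, and the
breakpoint $\beta$ of each satisfies $|y-\beta|\ge\delta_n/16$. Let
$\widehat\beta$ be $\beta$ truncated to $K$ fractional bits. Then
\[
|N/\lambda-\beta Z/\lambda'|\ge\delta_n/64,\qquad
A-\widehat\beta A'=N/\lambda-\beta Z/\lambda'+O(2^{-K}).
\]
For a suitable $K=\log_2(1/\delta_n)+O(1)$, the numbers $A-\widehat\beta A'$
and $y-\beta$ thus have the same sign. Boolean circuits compute these signs,
and a table converts them to $\rho(y)$. Return
$\rho(y)\otimes(\lambda\oslash\lambda')=\rho(N/Z)$. If $N=0$, which includes
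all-masked bags, then $\lambda=0$ and the output is $0$. Altogether,
\begin{equation}\label{eq:size}
C_\rho(n)=O\bigl((n+K)\log(n+K)\bigr).
\end{equation}
\end{proof}

The first half of the proof does not use the symmetry of $\rho$, so it also
applies to rounding upward and downward. Each IEEE mode has a breakpoint
$\beta\in[1,2]$ with at most $p+1$ significant bits. Then $3\beta$ is a sum of
two floats, and the argument rules out three rows of mass $1$.

\begin{theorem}[Cost]\label{thm:cost}
\leavevmode
\begin{enumerate}
\item Every rounding satisfies $C_\rho(n)\ge\log_3(\lfloor n/2\rfloor!)$.
\item Almost every rounding satisfies $C_\rho(n)=\Theta(n\log n)$.
\item For every $\varphi:\mathbb N\to\mathbb N$, some rounding with irrational
breakpoints satisfies $C_\rho(n)>\varphi(n)$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take a correct program of size $s$ and put $m=\lfloor n/2\rfloor$. For
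$\xi\in\Z^{2m}$ and $t=2^{-M}$, use masses $1$ and features
\[
t^{\xi_1},\dots,t^{\xi_m},\ -t^{\xi_{m+1}},\dots,-t^{\xi_{2m}},
\]
masking the extra row if $n$ is odd. Evaluate the program formally on monomials
$ct^{\langle k,\xi\rangle}$ with $k\in\Z^{2m}$. At an addition of two nonzero
monomials with exponent vectors $k$ and $k'$, record the sign of
$\langle k-k',\xi\rangle$. If it is zero, add the coefficients with $\oplus$
and keep $k$. Otherwise keep the monomial with the smaller exponent. Adding
zero changes nothing, and the other operations follow~\eqref{eq:mono}.

The record determines every pair $(c,k)$, and there are at most $3^s$ records.
Only finitely many coefficients occur. By absorption, for large $M$ the formal
evaluation is therefore the true one for all $\xi$. In particular, the record
decides whether the output is zero, and hence whether the pooled value is zero.

For each permutation $\pi$, the vector
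$\xi^\pi=(1,\dots,m,\pi(1),\dots,\pi(m))$ gives zero. Suppose that
$\pi\ne\pi'$ have the same record. Positive combinations preserve the recorded
signs, so $\xi=(m+1)\xi^\pi+\xi^{\pi'}$ has that record too. Each half of $\xi$
has distinct entries. Those of the first half are multiples of $m+2$, and some
entry of the second half is not. By uniqueness of binary representations, the
pooled value is nonzero. This contradiction gives $3^s\ge m!$.

(2) By Lemma~\ref{lem:sep}, almost every rounding allows $K=O(n)$
in~\eqref{eq:size}. Part~(1) gives the matching lower bound.

(3) Consider a rational $r\in(1,1+2u)$ and an $n\ge2$ such that $nr$ is a sum
of $n-1$ floats. As above, each $r$ admits arbitrarily large such $n$. Put
$H=(2p+3)2^{\varphi(n)}$. If the breakpoint of this gap satisfies
$|\beta-r|<2^{-H}/n$, then~\eqref{eq:jump} holds with $r$ in place of $\beta$
for $t=1,\frac12,\dots,2^{-H}$. Lemma~\ref{lem:blind} gives
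$C_\rho(n)>\varphi(n)$. For each $j$, the $\beta$ that meet this condition for
some $r$ and some $n\ge j$ form a dense open subset of the gap. By Baire's
theorem, the intersection of these sets contains an irrational number. Choose
any irrational breakpoints in the other gaps of $[1,2]$.
\end{proof}

\begin{proposition}[Sums]\label{prop:sums}
Programs computing $\rho(x_1+\dots+x_n)$ exist for every $n$ if and only if no
breakpoint of $\rho$ is a dyadic rational.
\end{proposition}

\begin{proof}
A dyadic breakpoint is a sum of floats. Appending an input $t$ contradicts
Lemma~\ref{lem:blind} as before. Conversely, for a nonzero sum $S$, the value
$S/\lambda$ of Lemma~\ref{lem:digits} lies in a finite union of sets
$2^j\overline E$. This is a compact set of dyadic rationals, so it has positive
distance from the breakpoints. For large $K$, a table on the digits of $A$
gives $\rho(S/\lambda)$. Multiply by $\lambda$.
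\end{proof}

\begin{corollary}[Exact identities]\label{cor:identities}
For every $\varepsilon>0$ there are pooling programs of size $O(n\log n)$, one
for each $n$, with error at most $\frac12+\varepsilon$ times the length of the
gap containing $\Pool(w,x)$. Their output is unchanged by inserting masked
rows, permuting rows, or repeating the whole bag. It is nondecreasing in each
feature. If $Z>0$, it lies between the least and greatest features of positive
mass.
\end{corollary}

\begin{proof}
The roundings whose breakpoints lie within $\varepsilon$ gap lengths of the
midpoints have positive measure, so Theorem~\ref{thm:cost}(2) applies to one of
them. The listed properties hold for $\Pool$. They survive composition with a
nondecreasing map that fixes the floats.
\end{proof}

\section{From the theorems to a kernel for every precision}\label{sec:kernel}

The programs above contain tables and constants that depend on $p$. For padding
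and permutation alone, it suffices to round the numerator and the normalizer
separately. Proposition~\ref{prop:sums} then permits rational breakpoints. One
such choice can be computed by additions alone.

\begin{definition}[Shifted rounding]
Put $\theta=1/(2^{p+1}-1)$. For a gap with even endpoint $f$ and odd endpoint
$g$, let $h=(g-f)/2$, which may be negative. The rounding $R$ has its
breakpoint at $f+(1+\theta)h$ and sends that point to $f$.
\end{definition}

The constant is chosen so that
\begin{equation}\label{eq:theta}
\theta=\tfrac u2(1+\theta)<u .
\end{equation}
Write a number $S\notin\F$ in this gap as $S=g-sh$ with $0<s<2$. Then $R(S)=f$
if and only if $s\ge1-\theta$. Call $S$ \emph{near} if $|s-1|<2u$, and
\emph{hard} if $1-u<s<1$. Floats are neither.

The rounding $R$ differs from round-to-nearest only at hard numbers. At these
the round-to-nearest error $-sh$ is not a float, so they are not sums of two
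floats. Hence $R(a+b)=a\oplus b$, and $R$ extends ordinary addition to a
symmetric operation on any number of arguments. The following program computes
it. All loop bounds depend only on $n$, and negations can be absorbed into
neighbouring operations.

\begin{lstlisting}
def total(e):
    q = e[0]
    for c in e[1:]:
        q = q + c
    return q

def head(e):
    a0 = total(e)
    b0 = total(grow(e, -a0))
    a, b = two_sum(a0, b0)
    t = a + (b + b)
    d = t - a
    c = (b + d) - d
    return t - ((a + c) - a)

def shifted_sum(xs):
    e, heads = [], []
    for x in xs:
        e = grow(e, x)
    for _ in range(len(xs) + 2):
        heads.append(head(e))
        e = grow(e, -heads[-1])
    return total(heads[::-1])
\end{lstlisting}

\begin{lemma}[Faithful correction]\label{lem:faithful}
Let $a\in\F$, with $a=0$ or $S/a\in[\frac12,2]$. If $r$ is faithful for $S-a$,
then $a+r$ lies between the faithful values for $S$, and so $a\oplus r$ is
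faithful for $S$. On an expansion, \texttt{total} returns a faithful value for
its sum.
\end{lemma}

\begin{proof}
The case $a=0$ is immediate. Otherwise the faithful values $S_-\le S_+$ lie
between $a/2$ and $2a$. By Sterbenz's lemma, $S_--a$ and $S_+-a$ are floats.
They enclose $S-a$ and hence $r$. The last claim follows by induction along the
expansion, using~\eqref{eq:top}.
\end{proof}

\begin{lemma}[Odd endpoint]\label{lem:head}
On an expansion with sum $S$, \texttt{head} returns a faithful value for $S$.
If $S$ is near, it returns the odd endpoint $g$.
\end{lemma}

\begin{proof}
If $S\in\F$, then $a_0=S$, $b_0=0$, and the result is $S$. Otherwise
Lemma~\ref{lem:faithful} places $a+b=a_0+b_0$ in the gap of $S$, and $a$ is an
endpoint nearest to $a+b$. Let $a'$ be the other endpoint and
$\eta=(a'-a)/2$. Then $b/\eta\in[0,1]$, so $t\in\{a,a'\}$.

If $t=a$, then $d=0$, $c=b$, and the result is $a$. If $t=a'$, then $d=2\eta$
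and $c/\eta\in[0,1]$. In this case $a\oplus c$ is one endpoint, and the last
line returns the other.

Suppose that $S$ is near. Then $|S-a_0|/|h|$ lies between the floats $1-2u$ and
$1+2u$, and so does $|b_0|/|h|$. Hence $b/\eta\in[1-2u,1]$, which forces
$t=a'$. Also $(b+d)/\eta\in[3-2u,3]$. The float $3$ is even and its gaps have
length $4u$, so $b\oplus d=3\eta$ and $c=\eta$. Thus $a+c$ is the midpoint,
$a\oplus c=f$, and the result is $g$.
\end{proof}

\begin{lemma}[Recurrence]\label{lem:rec}
Let $b$ be the value of \texttt{head} on an expansion with sum $S$. If $S$ is
not hard, then $b\oplus r=R(S)$ for every $r$ that is faithful for $S-b$. If
$S$ is hard, then $b=g$ and $b\oplus R(S-b)=R(S)$.
\end{lemma}

\begin{proof}
The case $S\in\F$ is immediate. If $b=f$, then $S$ is not near. So $(S-b)/h$ is
at most $1-2u$ or at least $1+2u$, and $r/h$ obeys the same bound. Thus
$b\oplus r$ is the float nearest to $S$, which is $R(S)$.

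If $b=g$, write $r=-s'h$, where $s'$ is faithful for $s$. Since ties go to the
even endpoint, $b\oplus r=f$ exactly when $s'\ge1$. This agrees with $R(S)$
when $s\ge1$ or $s\le1-u$. In the hard case we take $s'=R(s)$. Here $s$ lies in
the gap with even endpoint $1$ and odd endpoint $1-u$. By~\eqref{eq:theta}, the
breakpoint of that gap is $1-\theta$. So $R(s)=1$ exactly when $R(S)=f$.
\end{proof}

\begin{theorem}[One program for every precision]\label{thm:add}
For all $n\ge1$, $p\ge3$, and $x\in\F^n$, \texttt{shifted\_sum} returns
$R(x_1+\dots+x_n)$. It uses $24n^2+O(n)$ additions and subtractions,
independently of $p$.
\end{theorem}

\begin{proof}
Let $b_0,\dots,b_{n+1}$ be the heads. Put $S_0=\sum_ix_i$ and
$S_{k+1}=S_k-b_k$. The last line computes $r_{n+1}=b_{n+1}$ and
$r_k=b_k\oplus r_{k+1}$. By Lemmas~\ref{lem:faithful} and~\ref{lem:head}, each
$r_k$ is faithful for $S_k$.

Suppose that $S_0,\dots,S_n$ are all hard, with signed half-gaps
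$h_0,\dots,h_n$. Then $|S_{k+1}|/|h_k|\in(1-u,1)$, so
$|h_{k+1}|=2^{-p-1}|h_k|$. Each $b_j$ with $j\le n$ is a multiple of $2h_j$.
Hence $S_0\equiv S_k\pmod{2h_k}$, and the distance from $S_0$ to $2h_k\Z$
exceeds $|h_k|/2$.

Take an expansion of $S_0$ of length $n$. The magnitude of some entry has a
binary one of weight $|h_k|$ or $|h_k|/2$. Otherwise $S_0$ would differ from a
multiple of $2h_k$ by a signed sum of distinct powers of two, each at most
$|h_k|/4$, and such a sum is below $|h_k|/2$. The ones found for different $k$
are at least $p$ positions apart, so they belong to different floats. This
requires $n+1$ entries, a contradiction.

Let $k\le n$ be the first index with $S_k$ not hard. Lemma~\ref{lem:rec} gives
$r_k=R(S_k)$, and then $r_j=R(S_j)$ for $j=k-1,\dots,0$.

The first loop costs $3n^2+O(n)$ operations. A round of the second loop on an
expansion of length $\ell$ costs $14\ell+O(1)$, and $\ell$ runs from $n$ to
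$2n+1$.
\end{proof}

\paragraph{The kernel.}
Replace both reductions in the kernel of~\cite{sadek2026} by
\texttt{shifted\_sum}, taking an empty sum to be zero. Its output becomes
\[
R\Bigl(\sum_iw_i\otimes x_i\Bigr)\oslash R\Bigl(\sum_iw_i\Bigr).
\]
This is exactly invariant under permuting rows and inserting masked rows
anywhere. When the program is interpreted over $\R$, every \texttt{two\_sum}
error vanishes, the first head is the sum, and the later heads are zero. The
new kernel therefore has the same real semantics as the original.

The error of $R$ is at most $(1+\theta)/2=\frac12+O(u)$ gap lengths. No fixed
program of this kind improves the order of the second term as $p\to\infty$.

\begin{proposition}[The shift is necessary]\label{prop:shift}
Suppose that a program of depth $D$ without constants uses only $\oplus$ and
$\ominus$ and computes $\rho(x_1+x_2+x_3)$. Then the breakpoint of $\rho$ in
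$[1,1+2u]$ is at least $2^{-D-3}u$ gap lengths from the midpoint.
\end{proposition}

\begin{proof}
Compare the inputs $(1,u,0)$ and $(1,u,z)$, where $|z|=2^{-D-2}u^2$. In the
first run every value is a multiple of $u$. By induction and absorption, a
value that is nonzero in the first run is unchanged in the second. A value at
depth $j$ that is zero in the first run has magnitude at most $2^j|z|$ in the
second. The output is nonzero, so $\rho$ is constant on
$[1+u-|z|,\,1+u+|z|]$.
\end{proof}

\section{Validation}

The following examples were worked by hand. The proofs have not been
machine-checked, and we report no executions.

Take $p=3$. The gap $[8,10]$ has even endpoint $8$, and $R$ breaks at
$9+\frac1{15}$. For the inputs $8,1,\frac1{16}$, in any order and with any zero
padding, the nonzero heads are $10,-\frac78,-\frac1{16}$. The program returns
\[
10\oplus\bigl(-\tfrac78\ominus\tfrac1{16}\bigr)=10\ominus1=8
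=R\bigl(9+\tfrac1{16}\bigr).
\]

The same precision separates our two requirements. For three rows of mass $1$
and feature $6$, the kernel of Section~\ref{sec:kernel} returns
$R(18)\oslash3=16\oslash3=5$. Correctly rounded sums would also give $5$. The
programs of Corollary~\ref{cor:identities} return $6$.

\section{Scope and limitations}

\paragraph{Exponent range.}
As in the impossibility theorem of~\cite{kllm2012}, exponents are unbounded.
For inputs confined to a finite range, Lemma~\ref{lem:blind} gives a size bound
that is logarithmic in the number of exponents. It does not exclude a program
built for one format. Theorem~\ref{thm:add} applies to every IEEE binary format
with gradual underflow when no operation overflows, since additions there agree
with those in $\F$. We identify $+0$ with $-0$; adding $+0$ to the output fixes
that bit.

\paragraph{Instruction set.}
The lower bounds do not cover sign tests, absolute values, square roots, or
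fused multiply-add. The constructions assume that the compiler neither
reassociates nor fuses operations.

\paragraph{Masses.}
We round the exact average for the masses supplied to the reduction. Errors in
the scorer and the exponential are not corrected. Invariance of a whole model
requires that a row receive the same mass in every position.

\paragraph{Efficiency.}
The $O(n\log n)$ bound has impractical constants, and its breakpoints come from
a measure argument. For summation programs that add and subtract independently
of the precision, we do not know whether quadratic size is necessary.

\section{Related work}

Sadek and Yilmaz~\cite{sadek2026} supply the specification and the guard, and
treat floating point by tests with tolerances. Park et al.~\cite{park2026} show
that floating-point attention with left-to-right sums can detect the order of
its inputs.

Kornerup et al.~\cite{kllm2012} introduced the use of an absorbed operand to
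prove impossibility. Lemma~\ref{lem:blind} develops that idea to handle
products and quotients, and Proposition~\ref{prop:shift} is a quantitative form
of their argument. They also obtain correctly rounded three-term sums without
tests when several hardware rounding modes are available, building on Boldo and
Melquiond~\cite{boldo2008}. We keep the hardware mode fixed and vary the target
rounding. Zhang and Aiken~\cite{zhang2025} verify error bounds for branch-free
accumulation networks, and Kouya~\cite{kouya2026} discusses a table maker's
dilemma in branch-free renormalization. Error bounds alone do not make a result
independent of input order.

Reproducible sums are usually obtained by rounding the inputs to a common
grid~\cite{demmel2013}, or with an accumulator that spans the exponent
range~\cite{neal2015}. Both methods depend on the format. Our expansions come
from Shewchuk~\cite{shewchuk1997}, who also approximates them by adding their
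entries in order. The first step of Lemma~\ref{lem:digits} follows the sorted
accumulation of Demmel and Hida~\cite{demmel2003}. The use of set equality in
Theorem~\ref{thm:cost}(1) follows the summation lower bound of Goodrich and
Eldawy~\cite{goodrich2016}.

Randomly placed breakpoints are a standard tool in replicable
learning~\cite{impagliazzo2022}, where they avoid a given value with high
probability. In Lemma~\ref{lem:sep}, one choice avoids the values of all bags
of all sizes.

\section{Conclusion}

The real-arithmetic identities of masked attention pooling can hold exactly in
a straight-line floating-point kernel. A rounding of the pooled value is
computable for all bag sizes precisely when its breakpoints are irrational, and
the typical cost is $\Theta(n\log n)$. For padding and permutation alone, a
short program of additions works at every precision. Explicit breakpoints with
near-linear cost and a Lean proof of Theorem~\ref{thm:add} remain to be found.

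\end{document}
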